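# Worst-Case Cycles of the Trading Auction for Consensus with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trading auction for consensus (TACo) lets $n$ self-interested agents agree on one of $m$ choices. It can stop only after completing a cycle, and its termination guarantee bounds the length of a cycle by $n((m+1)(n-1))^{nm}$. We show that the exponent $nm$ is nearly optimal when $3\le m\le n$. For large $n$ and every such $m$, there is an open set of cost matrices on which the first cycle has at least $2^{nm/2^{O(\sqrt{\log n})}}$ steps. In particular, three choices already force $2^{n^{1-o(1)}}$ steps in the worst case. We also show that, with ties broken in a fixed order, no cycle exceeds $8^{nm}$ steps, and no cycle with two choices exceeds $n^2$ steps.

## I. Introduction

A negotiation protocol for a safety-critical system needs a deadline as well as a guarantee of agreement. Im, Fotiadis, Delahaye, Topcu, and Fridovich-Keil [1] introduced TACo for settings such as aircraft sequencing and proved that it terminates. Their bound on the steps spent in cycles is a logarithmic number of cycles times a cycle length of at most
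$$n\big((m+1)(n-1)\big)^{nm}.$$
Their simulations finish far sooner, and they leave the tightening of this bound to future work.

The bound counts profit matrices as if all $nm$ entries could vary independently, which looks wasteful. The agents interact only through the $m$ totals recording how often each choice has been selected. Moreover, every selection makes that choice more attractive to everyone else. One might therefore expect the agents to herd, and cycles to be short when $m$ is small.

We show that this expectation is correct for two choices and fails for three. With suitable costs, the pending offers store $(nm)^{1-o(1)}$ bits, and the agents use them to count.

This paper makes three contributions. (i) For large $n$ and $3\le m\le n$, we construct cycles of length $2^{(nm)^{1-o(1)}}$. (ii) We lower the general upper bound to $8^{nm}$, so in this range the logarithm of the worst cycle length is determined up to a factor $n^{o(1)}$. (iii) We prove a quadratic upper bound for two choices. Both upper bounds use a fixed tie-breaking order, and the lower bound involves no ties.

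## II. Related Work

The closest work is [1], whose Theorem 4 is the bound above. A later framework [2] uses TACo as an inner loop and bounds the number of outer iterations. We know of no published lower bound for TACo.

After scaling, each column of TACo's profit matrix evolves by chip-firing on a complete graph. Levine [3] showed that parallel chip-firing on $K_n$ has period at most $n$, and our two-choice bound similarly rests on monotonicity. Superpolynomial periods occur for chip-firing on general graphs [4], and majority networks with block-sequential updates can simulate space-bounded computation [5]. Those constructions choose the interaction graph, which TACo does not permit. In synchronous plurality voting, Weigel, Berriaud, and Wattenhofer [6] found three-candidate cycles of length linear in the number of voters.

We borrow three ideas. The recursion in our delay line is Bennett's reversible pebbling strategy [7]. The use of squared distances in a high-dimensional box to single out one of many candidates follows Behrend [8] and Strassen [9]. Multiplying coprime periods is a standard device, used for example in [4].

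## III. Cycles of the Trading Auction

### A. Auction mechanism

Agent $i$ has a valuation $b_i>0$ and a cost $\mathcal C_{ij}$ for choice $j$. Its profit is $\mathcal J_{ij}=b_i(\mathcal O_{ij}-\mathcal P_{ij})-\mathcal C_{ij}$, where the offer and pay matrices $\mathcal O,\mathcal P$ start at zero. Agents play in cyclic order. One turn is a *step*, and one pass is a *round*.

The playing agent $i$ selects a choice $j$ of maximum profit, with ties going to the lowest index. Then $\mathcal P_{ij}$ grows by $nd$ and column $j$ of $\mathcal O$ grows by $d$, where the trading unit $d$ starts at $d_0$. The *state* is the playing agent together with $\mathcal J$. Only when a state recurs does TACo multiply $d$ by its decrement factor $\gamma$ and test its tolerance $\varepsilon$ for termination.

While $d$ is fixed, the *scores* $y_{ij}=\mathcal J_{ij}/(b_id)$ satisfy
$$y_{ij}=y^0_{ij}+t_j-nN_{ij},\tag{1}$$
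where $N_{ij}$ counts agent $i$'s selections of $j$ and $t_j=\sum_iN_{ij}$. Every real matrix $y^0$ arises from some cost matrix.

**Definition 1 (Worst cycle length).** $L(n,m)$ is the largest number of steps in a cycle of distinct states at a fixed trading unit.

### B. Main results

Logarithms are to base 2, and all implied constants are absolute.

**Theorem 1 (Lower bound).** *There is a constant $C$ such that, for all sufficiently large $n$ and all $3\le m\le n$,*
$$\log L(n,m)\ \ge\ \frac{nm}{2^{C\sqrt{\log n}}}.$$
*For any valuations and any $d_0$, there is a nonempty open set of cost matrices on which TACo starts in a tie-free cycle satisfying this bound. It must traverse that cycle before terminating, whatever $\gamma$ and $\varepsilon$ are.*

**Theorem 2 (Upper bounds).** *For all $n$ and $m$, we have $L(n,m)\le n^m4^{nm}\le 8^{nm}$. Moreover, $L(n,2)\le n^2$.*

Thus the cycle-length factor in [1, Theorem 4] can be replaced by $8^{nm}$. It cannot be replaced by $2^{O((nm)^{1-\delta})}$ for any $\delta>0$, even if $m$ is fixed at three.

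**Remark 1 (Scope).** The hard instances are very large, and they are not drawn from the waypoint model of [1]. They limit worst-case guarantees and say nothing about typical running times.

## IV. Proof of the Lower Bound

The proof has four steps. We define a system of threshold switches acting on three shared numbers. We use it to build a delay line, and close the line into a counter. Finally, we make TACo execute one or many such counters. All proofs are in the Appendix.

The main obstacle is that an agent can record a bit only by reinforcing the signal that carries it. Every copy of a bit therefore disturbs the shared totals, and it must later be erased using another copy. Reversible pebbling organizes this erasure with small overhead.

### A. Switch systems

A *root* is a vector $e_j-e_{j'}\in\mathbb Z^3$ with $j\ne j'$. Write
$$\alpha=e_1-e_3,\qquad\beta=e_2-e_3,\qquad v=\alpha-\beta,\qquad w=\alpha+\beta .$$

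**Definition 2 (Switch system).** Fix a positive integer $H\equiv2\pmod 3$. A switch system is a list of switches. Each has a root $\rho$, a phase in $\mathbb Z_3$, a threshold $\theta\in\mathbb Z+\frac12$, and a duration, either $1$ (*short*) or $H$ (*long*). Long switches have root $v$ and phase $2$.

A signal $x\in\mathbb Z^3$ passes through the list once in each round $r\in\mathbb Z$ and carries over to the next round. A switch *fires* if $r$ is congruent to its phase and $\langle x,\rho\rangle>\theta$. Firing adds $\rho$ to $x$. The firing stays *pending* until the signal reaches that switch one duration later, when it *expires* and $\rho$ is subtracted.

An *orbit* is a periodic two-sided run. It has *width* at most $W$ if $W$ bounds the number of switches and the absolute values of all thresholds and signal coordinates.

A switch models an agent that will select $j'$ now and $j$ later, unless the totals induce it to exchange the two. Groups of switches compute monotone functions.

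**Lemma 1 (Banks).** *Let $\psi$ be a nondecreasing map from a finite set $Z\subset\mathbb Z$ to $\{0,\dots,\Psi\}$. There are $\Psi$ consecutive switches, with any admissible common root $\rho$, phase, and duration, of which exactly $\psi(z)$ fire when the signal arrives in that phase with $\langle x,\rho\rangle=z\in Z$. Their thresholds have absolute value at most $1+\max_{z\in Z}|z|$.*

We call these switches a *bank*, $z$ its *reading*, and $\psi(z)$ its *output*.

### B. A delay line

We first follow one bit in isolation. Row $t$ below represents the $t$-th round after the bit is sent.

**Definition 3 (Line).** A line is a list of gates. Gate $g$ has a root $\rho_g$, a row $t_g\ge0$, and a duration $\tau_g\in\{1,H\}$. Initially row $0$ holds $v$ and all other rows hold $0$. In turn, each gate adds $\rho_g$ to row $t_g$ and subtracts it from row $t_g+\tau_g$. Let $z_t(g)$ be the content of row $t$ just before gate $g$.

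**Lemma 2 (Delay line).** *For each $D\ge1$ there is a multiple $Q=2^{O(D)}$ of $6$ such that, for every positive $H\equiv2\pmod Q$, some line with at most $W_0=2^{D^2+O(D)}$ gates has these properties.*

*(a) For every gate, $\langle z_{t_g}(g),\rho_g\rangle>0$, and $z_t(g)=0$ for all other $t\equiv t_g\pmod Q$.*

*(b) At the end, row $0$ holds $(1+A)v$, row $\Delta$ holds $-Av$, and all other rows hold $0$. Here $1\le A\le W_0$, $3\mid\Delta$, and $\Delta\ge2^{D^2}H$.*

*(c) Gates of duration $H$ have $t_g\equiv2\pmod3$, and gates with $t_g\equiv2\pmod 3$ have root $\pm v$.*

By (a), a sign test detects the bit, and bits sent at multiples of $Q$ do not interfere. By (b), each bit reappears after $\Delta$ rounds. The line therefore stores about $\Delta/Q$ bits.

### C. Counters

We close the line into a loop with a finite controller. The controller broadcasts its state along $w$ and a clock along $v$, which tells each gate when to act.

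**Lemma 3 (Counter).** *For $D,Q,H$ as in Lemma 2, there is an integer $\ell\ge2^{D^2}H/(4Q)$ with the following property. For every prime $q<2^\ell$, some switch system has an orbit of width $2^{D^2+O(D)}$ whose firing pattern has least period divisible by $q$. The systems for different $q$ differ only in their thresholds.*

### D. Realization in TACo

A TACo cycle with $m$ choices lasting $\lambda$ rounds *realizes* an orbit if $m\lambda$ is a period of the orbit's firing pattern and every selection wins by a score margin of at least $\frac12$.

**Lemma 4 (Realization).** *There is a constant $C_0$ such that the following hold.*

*(i) An orbit of width $W$ with $H=2$ is realized with three choices and any $n\ge C_0W$ agents.*

*(ii) Let $R\ge1$ and $\frac12\,2^{R^2}\le H\le2^{R^2}$. Take $2^{R^2}$ orbits of width $W$, from systems differing only in their thresholds. One cycle realizes them all, with $m=6\cdot3^RH$ choices and any $n\ge2^{C_0R}mW$ agents.*

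Part (ii) runs nearly $m$ counters at once. Each has nearly $n/m$ switches whose long firings last nearly $m$ rounds, so each stores nearly $n$ bits. Giving the counters distinct primes yields Theorem 1.

## V. Conclusion

For $3\le m\le n$, the longest cycle of TACo has $2^{(nm)^{1-o(1)}}$ steps, whereas with two choices it has at most $n^2$. A substantially better guarantee in the first range must restrict the costs or change the protocol.

Two questions remain open. We do not know whether the factor $2^{O(\sqrt{\log n})}$ is necessary. We also do not know whether the exponent $nm$ is nearly optimal when $m$ is much larger than $n$, where adding unused choices to our construction gives only $2^{n^{2-o(1)}}$.

## Appendix: Proofs of Main Results

### Proof of Lemma 1

Choose $\theta_1\le\dots\le\theta_\Psi$ in the stated range so that, on $Z$, we have $z>\theta_k$ exactly when $\psi(z)\ge k$. List the switches from $\theta_\Psi$ down to $\theta_1$. No firing of the bank expires in its own phase. Switches with index above $\psi(z)$ therefore see $z$ and do not fire. Each firing increases $\langle x,\rho\rangle$, so all the remaining switches fire. ∎

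### Proof of Lemma 2

*Layout.* Put $k=2^D$, and take *stations* $0,\dots,k^D$. Label each interior station by the position and value of its last nonzero base-$k$ digit, and give the two end stations labels of their own. Let $Q=6(D(k-1)+2)$. Number the labels $0,\dots,Q/6-1$, with station $0$ receiving $0$.

Place station $0$ in row $0$. Join consecutive stations by a *link*, a path of rows whose edges have lengths
$$1,\ 1,\ \underbrace{H,1,\ \dots,\ H,1}_{J\text{ pairs}},\ 1 .$$
The total length is congruent to $3(J+1)$ modulo $Q$. For each link, choose an even $J+1\in[2,Q/3]$ so that every station's row is congruent to six times its label. The last station then lies in a row $\Delta\ge k^DH$ divisible by $3$.

Number the nodes of a link from $0$, and number each edge by its tail. Interior nodes have distinct rows modulo $Q$. Modulo $3$, the odd ones lie in rows congruent to $1$ and the even ones in rows congruent to $2$. Edges of length $H$ leave even interior nodes.

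*Moves.* Between moves, each row holds a multiple $zv$, and we call $z$ its value. A *move* of integer amount $a\ne0$ along an edge adds $a$ to the tail's value and subtracts $a$ from the head's. Its gates use the tail as their row and the edge length as their duration. We allow two kinds.

A *straight* move requires the tail's value to have the sign of $a$. It uses $|a|$ gates with root $\operatorname{sgn}(a)v$.

A *reversal* requires the tail's value $z$ to have the opposite sign, with $|a|\ge16|z|$. If $z=-u<0$, use $2u$ gates with root $-\alpha$, then $5u$ with $-\beta$, then $a-5u$ with $v$, and finally $7u$ with $\alpha$. The tail passes through
$$(-u,u,0)\to(-3u,u,2u)\to(-3u,-4u,7u)\to(a-8u,u-a,7u)\to(a-u,u-a,0).$$
If $z>0$, negate all roots. Either kind of move uses at most $2|a|$ gates, and every gate satisfies the inequality in (a).

*Transfers.* A level-$l$ segment joins stations $ik^l$ and $(i+1)k^l$. Put $\mu_l=32\cdot1026^l$. Suppose the segment's interior rows are zero, its first row has value $z\ne0$, and
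$$|a|\ge\mu_l+512\max\{0,-z\operatorname{sgn}a\}.\tag{2}$$
We claim that at most $2Q(2k)^l$ moves, each of size at most $2^{l+1}|a|$, add $a$ to the first row, subtract $a$ from the last, and restore the interior. By symmetry, assume $a>0$.

For $l=0$, put $u=\max\{1,-16z\}$. In increasing order of $i$, move $(-1)^iu$ along edge $i$. These moves are straight, except for a possible reversal at node $0$. Afterwards, node $0$ is positive and interior node $i$ has value $2(-1)^iu$.

Now, in decreasing order of $i$, move $a-(-1)^iu$ along edge $i$. By (2), $a\ge31u$. Hence the moves at even nodes are straight and those at odd nodes are valid reversals. Every edge has carried $a$ in total, as required. No reversal starts in a row congruent to $2$ modulo $3$, which gives (c).

For $l\ge1$, write $\mu=\mu_{l-1}$ and split the segment into $k$ subsegments. In increasing order, transfer $a_i=(-1)^i\mu\operatorname{sgn}z$ across subsegment $i=0,\dots,k-1$. Each amount has the sign of the current value in its starting row, so (2) holds. The division points now have values $\pm2\mu$, and the first row has value $z+\mu\operatorname{sgn}z$.

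In decreasing order, transfer $a-a_i$ across subsegment $i$. These transfers satisfy (2) because
$$a-a_i\ge\mu+512\big(2\mu+\max\{0,-z\}\big).$$
There are $2k$ transfers, each of size at most $2a$. This proves the claim.

Apply the claim with $l=D$, $z=1$, and $a=A=\mu_D$. This gives (b) and the gate count.

While a link is being processed, the only possibly nonzero rows are its interior rows, the two end stations, and the division points of the $D$ nested segments in progress. Those stations have distinct labels, and their rows are divisible by $3$. All these rows are thus distinct modulo $Q$, which completes (a). ∎

### Proof of Lemma 3

We prescribe the output of every bank in every round, and define $x$ as a constant plus the sum of the pending firings. We then verify that each output is a nondecreasing function of the bank's reading. Lemma 1 supplies the thresholds.

*Step 1: The bit stream.* Let $\ell$ be least with $4\ell>\Delta/Q$. A *record* consists of a marker followed by $\ell$ pairs of bits. The pairs list the binary digits of a counter and of $q$, least significant first. In successive records, the counter runs cyclically through $1,\dots,q$.

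Each symbol can be computed from the symbol one record earlier with constant memory. It suffices to keep a carry, a flag comparing the digits being written with those of $q$, and a flag ordering a reset to $1$.

Encode the five symbols by distinct four-bit words containing two ones. Let $\iota_{jQ}$ be bit $j$ of the resulting two-sided stream, and set $\iota_r=0$ when $Q\nmid r$. Define
$$\omega_r=\sum_{t=1}^{\Delta}\iota_{r-t}-\Big\lfloor\frac{\Delta}{2Q}\Big\rfloor .$$
The encoding is balanced, so $\omega_r=O(1)$.

Consider an automaton that receives $\delta_k=1-\iota_{3k-\Delta}$ after round $3k$. By the choice of $\ell$, it receives each word before it must send the corresponding word of the next record, and it needs only a bounded buffer. Include $3k\bmod Q$ and $\omega_{3k}$ in its state $p_k$, and number the states $1,\dots,O(Q)$. Then $p_k$ determines $\iota_{3k}$, and for a fixed map $\Gamma$,
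$$p_{k+1}=\Gamma(p_k,\delta_k),\qquad \omega_{3k+1}=\omega_{3k+2}=\omega_{3k+3}=\omega_{3k}+\iota_{3k}-1+\delta_k .$$

*Step 2: Addresses.* Order all pairs $(p,\delta)$ so that $\Gamma$ is nondecreasing. Define positive addresses of size $O(Q)$ by
$$s_{3k}=p_k,\qquad s_{3k+1}=2p_k+\delta_k,\qquad s_{3k+2}=\operatorname{rank}(p_k,\delta_k).$$
Thus $s_{3k+1}$ and $s_{3k+2}$ determine each other, and $s_{3k+3}$ is a nondecreasing function of $s_{3k+2}$.

Call a quantity *known* if it is a function of $r\bmod3$ and $s_r$. The clock $\kappa_r=1+(r\bmod Q)$ is known, as are $\iota_r$ and $\omega_r$. The previous address $s_{r-1}$ is known when $r\not\equiv0\pmod3$.

*Step 3: Banks for the line.* Put $o_{g,r}=\iota_{r-t_g}$. Replace gate $g$ by banks of phase $t_g$ and duration $\tau_g$ as follows, where $\epsilon=\pm1$.

- For root $\epsilon v$, use a $v$-bank with output $\kappa_r+\epsilon o_{g,r}$.
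- For root $\epsilon\alpha$, use an $\alpha$-bank with output $s_r+\epsilon o_{g,r}$, followed by a $\beta$-bank with output $s_r$.
- For root $\epsilon\beta$, exchange the roles of $\alpha$ and $\beta$.

Each gate thus adds $o_{g,r}\rho_g$, together with either $\kappa_rv$ or $s_rw$. A controller made of short switches will precede the line. Let $F_r$ be the sum of the roots it fires in round $r$.

Consider the terms $o_{g,r}\rho_g$ caused by a single one sent in round $0$. At the start of round $t$, the pending gates are those with $t_g<t\le t_g+\tau_g$. By Lemma 2(b), their roots sum to $Av$ for $1\le t\le\Delta$, and to zero otherwise. The gates preceding $g$ then add $z_t(g)$, less $v$ if $t=0$. Summing over all bits and choosing the constant in $x$ suitably, the signal reaches gate $g$ as
$$x=F_r+(A\omega_r-\iota_r+k_{g,r})v+\sigma_{g,r}w+\xi_{g,r},\qquad \xi_{g,r}=\sum_t\iota_{r-t}z_t(g).\tag{3}$$

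Here $k_{g,r}$ collects the pending clock terms. It is $Q$-periodic in $r$, and each gate changes it by at most $Q$ per round. We may therefore center it so that it is $O(E)$, where $E=Q^2W_0$.

The coefficient $\sigma_{g,r}$ collects the pending address terms, and it is a combination of $s_r$ and $s_{r-1}$. By Lemma 2(c), $s_{r-1}$ does not occur when $r\equiv0\pmod3$. Hence $\sigma_{g,r}$ is known.

Throughout the line, $x-F_r=O(E)$ in each coordinate. At the line's entrance, $x-F_r$ is a known vector $U_r$. This vector is also the line's contribution to the signal throughout the controller in round $r$.

*Step 4: The controller.* For a large constant integer $c$, set
$$G_0=cQE,\qquad G_1=cQG_0,\qquad G_2=cQG_1,\qquad G=cQG_2 .$$
The controller consists of the following banks, in order.

| Bank | Phase | Root | Output | Leading term of reading |
|---|---|---|---|---|
| 1 | 2 | $\alpha$ | $G_1s_{r-1}+G_0s_r$ | $3Gs_{r-1}$ |
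| 2 | 2 | $\beta$ | $G_1s_{r-1}$ | $3Gs_{r-1}$ |
| 3 | 1 | $\alpha$ | $Gs_r+u_r$ | $3Gs_{r-1}$ |
| 4 | 1 | $\beta$ | $Gs_r$ | $G(3s_{r-1}+s_r)$ |
| 5 | 0 | $\alpha$ | $Gs_r+u_r$ | $3Gs_{r-1}$ |
| 6 | 0 | $\beta$ | $Gs_r$ | $G(3s_{r-1}+s_r)$ |
| 7 | 2 | $v$ | $G_2s_r$ | $G_0s_r$ |
| 8 | 2 | $\alpha$ | $Gs_r+u_r$ | $G_2s_r$ |
| 9 | 2 | $\beta$ | $Gs_r$ | $Gs_r$ |

Since $\langle\alpha,v\rangle=1$, a unique integer $u_r$ satisfies
$$\langle F_r+U_r,v\rangle=G_0\kappa_r+2\iota_r.\tag{4}$$
It is known, and it is $O(QG_2)=O(G/c)$. Therefore all outputs are nonnegative, $F_r$ is known, and $F_r=Gs_rw+O(G/c)$.

To check the last column of the table, use $\langle w,\alpha\rangle=\langle w,\beta\rangle=3$, $\langle\alpha,\beta\rangle=\langle v,\alpha\rangle=1$, and $\langle w,v\rangle=0$. Banks 1–6 act before the previous round's term $Gs_{r-1}w$ expires. Bank 7 acts after it expires and sees $G_1s_{r-1}w+G_0s_r\alpha+U_r$. In each line of the table, the error is $O(1/c)$ times the scale shown.

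*Step 5: Monotonicity.* For large $c$, the table and Step 2 show that each controller output is a nondecreasing function of the reading, except possibly at bank 3. In round $3k+1$, that bank reads
$$3Gp_k+\phi(p_k)+A\delta_k$$
for a function $\phi=O(G/c)$. Since $1\le A\le E$, this reading is strictly increasing in $s_{3k+1}$, and so is the output.

For the line, Lemma 2(a) gives $\xi_{g,r}=o_{g,r}z_{t_g}(g)$ when $r\equiv t_g\pmod Q$. In all other rounds, $o_{g,r}=0$.

By (3) and (4), a $v$-bank reads $G_0\kappa_r+\langle\xi_{g,r},v\rangle$ plus an $O(E)$ function of $\kappa_r$. A larger $\kappa_r$ gives a larger reading and no smaller output. For equal $\kappa_r$, either the output is constant, or Lemma 2(a) shows that a larger $\epsilon o_{g,r}$ gives a strictly larger reading.

The first bank of a gate with root $\epsilon\alpha$ reads $3Gs_r+\langle\xi_{g,r},\alpha\rangle$ plus a known $O(G/c)$ term. The same argument applies with $s_r$ in place of $\kappa_r$. Its partner reads $3Gs_r+O(G/c)$ and outputs $s_r$. Root $\epsilon\beta$ is symmetric. The prescribed run is therefore an orbit.

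*Step 6: Width and period.* The number of switches, the signal, and the thresholds are all $O(QG)=O(Q^7W_0)$. The bank sizes can be fixed independently of $q$.

The firing pattern has period $4(\ell+1)Qq$. It does not have period $4(\ell+1)Q$, because it reveals the stream and consecutive records differ. Since $q$ is prime, $q$ divides the least period. ∎

### Proof of Lemma 4

We prescribe a periodic run of selections and choose the constants $y^0_{ij}$ in (1) so that every prescribed selection is the best one.

*Timetables.* A timetable is an $m$-periodic sequence of choices that uses each choice once per period. Each agent follows a timetable, with one exception. A firing with root $e_j-e_{j'}$ is enacted by an agent scheduled to select $j'$ in that round and $j$ one duration later. This agent exchanges the two selections.

Let $T_j$ be the total that the timetables alone would produce. After fixing additive constants, $t_j=T_j+x_j$, where $x_j$ is the corresponding signal coordinate, or $0$ for a choice outside the systems. Thus $|t_j-T_j|\le W$.

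In $m$ rounds, $T_j$ grows by $n$, which cancels the effect of the agent's own selection in (1). It therefore suffices to verify one timetable period per agent, beginning when it has no exchange in progress.

A *team* is a block of $m$ consecutive agents using the $m$ time shifts of one timetable. It adds exactly one to every $T_j$ in every round.

*Controlling the totals.* The agents that implement switches are *workers*. They play last, in the order of the switches. Let $Y_j(r)$ count the workers scheduled for $j$ in round $r$, and suppose $Y_j(r)\le\Lambda$ with $\Lambda\ge W$.

Let $f_j(r)$ be an $m$-periodic integer table with $\sum_jf_j(r)$ independent of $r$ and $|f_j(r)|\le\Phi$, where $\Phi\ge\Lambda$. Assume that $\bar n=n/m$ exceeds a large constant times $\Phi$. Put
$$X_j(r)=\lfloor\bar n(r+j)\rfloor+f_j(r),\qquad Z_j(r)=X_j(r)-X_j(r-1)-Y_j(r-1)-10W .$$
Then $Z$ is a nonnegative integer $m\times m$ matrix. Each of its row and column sums equals $n-10Wm$ minus the number of workers.

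By König's theorem [10], a nonnegative integer matrix whose row and column sums all equal $k$ is a sum of $k$ permutation matrices. Use these permutations as timetables, and add $10W$ teams. This accounts for all the non-workers. At every worker's turn in round $r$,
$$t_j=\bar nr+f_j(r)+\mathrm{const}_j+O(\Lambda).\tag{5}$$
In addition, every $T_j$ grows by at least $10W-1$ between consecutive turns of any agent.

*Agents without long switches.* Write $T_j(r)$ for the value at this agent's turn in round $r$. A choice $j$ with a fixed scheduled round $r'$ receives the score $t_j-T_j(r')$ until it is selected. An exchangeable pair $j',j$, scheduled in rounds $r'$ and $r'+1$, receives the scores
$$t_{j'}-T_{j'}(r')\qquad\text{and}\qquad t_j-T_j(r')-\theta.\tag{6}$$
In every round, the scheduled choice, or each unselected member of the scheduled pair, scores at least $-4W$. Every other choice scores at most $-5W$. In round $r'$, choice $j$ beats $j'$ exactly when $x_j-x_{j'}>\theta$, and the gap is at least $\frac12$. These agents behave as prescribed.

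*Part (i).* Use one worker per switch, so $\Lambda=W$. Let $K$ be a large constant times $W$. Put $f_j(r)=K$ if $j\equiv r\pmod3$, and $f_j(r)=0$ otherwise.

A long switch uses the timetable $2,3,1$ in rounds $2,3,4$. Score choices $j'=2$ and $j=1$ by (6) with $r'=2$. Give choice $3$ the score $-K/2+O(W)$ in round $2$. The correct member of the pair wins that round.

By (5), in round $3$ choice $3$ scores $\bar n+K/2+O(W)$, while the others score at most $\bar n+O(W)$. In round $4$, the unselected choice leads by at least $n-O(K)$. This proves (i).

*Part (ii).* Put $B=2^R$ and index *lanes* by $p\in\{0,\dots,3B-1\}^R$. Let $\bar p$ be the integer with base-$3B$ digits $p$. Choice $i\in\{1,2,3\}$ of lane $p$ is $3\bar p+i\in\mathbb Z_m$. These choices are distinct because $m\ge3(3B)^R$. Place one orbit in each lane of $\{B,\dots,2B-1\}^R$.

Let $h_r$ run $H$-periodically through $H$ distinct points of $\{0,\dots,B-1\}^R$. Set $\Lambda=Wm/H$, and let $K$ be a large constant times $\Lambda$. Define $f_j(r)$ to be $2K\langle p,h_r\rangle$ on choices $1,2$ of lane $p$, to be $-4K\langle p,h_r\rangle$ on its choice $3$, and to be zero elsewhere. We may take $\Phi=12RB^2K=2^{O(R)}W$. The hypothesis on $n$ then makes $\bar n$ large enough.

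For each short switch, use a team whose timetable puts $j$ immediately after $j'$ for every occupied lane. In each round, one member reaches that pair for each such lane. Make the pair exchangeable, with that lane's threshold, when the round has the switch's phase. This rule is $m$-periodic because $3\mid m$.

For each long switch, use workers $(s,k)$ with $s\in\{0,\dots,2B-1\}^R$ and $k\in\mathbb Z_{m/H}$. Worker $(0,k)$ has the following timetable:

- choice $2$ of lane $h_r$ in rounds $kH\le r<(k+1)H$;
- choice $1$ of lane $h_r$ in the next $H$ rounds;
- the remaining choices in any order afterwards.

Obtain the timetable of $(s,k)$ by adding $3\bar s$ modulo $m$. In its first $2H$ rounds, this worker visits lane $s+h_r$. For each occupied lane $p$ and each round $r\equiv2\pmod3$, the worker with $s=p-h_r$ and $k\equiv\lfloor r/H\rfloor$ can enact the firing. Give that pair the lane's threshold. Give all other pairs threshold $2W+\frac12$, so they are never exchanged.

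For a fixed $k$, distinct $s$ are scheduled for distinct choices in each round. Hence $Y_j(r)\le\Lambda$, as assumed.

It remains to score worker $(s,k)$. Shift time so that $k=0$, and consider $0\le r<m$. By (5), we can give each of its $2H$ paired choices, lying in lane $p$, the following score until it is selected:
$$\bar nr+K\big(2\langle p,h_r\rangle-|p-s|^2\big)+O(\Lambda).\tag{7}$$
An adjustment of size $O(\Lambda)$ makes the difference within each pair exactly $x_j-x_{j'}-\theta$ in its first round. The bracket in (7) equals $-|p-s-h_r|^2$ plus a term independent of $p$. Among unselected paired choices, those of lane $s+h_r$ therefore lead by $K-O(\Lambda)$. Both are available at the first visit, and exactly one is available at the second.

Give any other choice, scheduled in a round $r'\ge2H$, the score $\bar n(r-r')+O(\Phi)$. The intended selection always scores at least $-O(\Phi)$. Choices already selected have dropped by $n=\bar nm$, so they score at most $-\bar n+O(\Phi)$. The same bound holds for unpaired choices whose round has not arrived. Thus every intended selection wins.

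In both parts, the scores along the prescribed run are periodic, so they form a TACo cycle. If it lasts $\lambda$ rounds, then the selections and the timetables both have period $m\lambda$. So do the exchanges, which are the firings. ∎

### Proof of Theorem 1

Put $\eta=2^{\sqrt{\log n}}$. Any factor $2^{O(D)}$ with $D\le\sqrt{\log n}+1$ is $\eta^{O(1)}$. We use Chebyshev's estimate that $(2^{\ell-1},2^\ell)$ contains $\Omega(2^\ell/\ell)$ primes for large $\ell$. Extra choices with sufficiently low scores are never selected, so it suffices to use at most $m$ choices.

First take $H=2$, and take the largest $D$ for which the width bound of Lemma 3 is at most $n/C_0$. Then $\ell\ge n/\eta^{O(1)}$. Choose a prime $q\in(2^{\ell-1},2^\ell)$. Lemma 4(i) gives a cycle with $n\lambda\ge3\lambda\ge q$ steps. This proves the bound for $m\le\eta^{C_1}$, for any fixed constant $C_1$.

Now suppose $m>\eta^{C_1}$. Let $D\ge1$ be least with $2^{D^2}\ge n/m$. Then $Q=\eta^{O(1)}$ and $W\le(n/m)\eta^{O(1)}$. For a constant $C_2$, let $R$ be largest with $2^{R^2}\le m/\eta^{C_2}$.

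If $C_1$ is large relative to $C_2$, then $R\to\infty$ and $2^{R^2}\ge2Q$. We can therefore choose $H\equiv2\pmod Q$ in $[\frac12\,2^{R^2},2^{R^2}]$. Lemma 4(ii) needs at most $m\eta^{O(1)-C_2}$ choices and $n\eta^{O(1)-C_2}$ agents, with implied constants independent of $C_2$. Fix $C_2$ so that these are at most $m$ and $n$, and then fix $C_1$.

Since $2^{D^2}/Q=\Omega(1)$, we have $\ell=\Omega(2^{R^2})$. Hence there are $2^{R^2}$ distinct primes in $(2^{\ell-1},2^\ell)$. Realize one counter for each, using $m'\le n$ choices. The product of the primes divides $m'\lambda$, so
$$\log(n\lambda)\ \ge\ 2^{R^2}(\ell-1)\ \ge\ \frac{2^{D^2}\,2^{2R^2}}{16Q}\ \ge\ \frac{nm}{\eta^{O(1)}} .$$

Finally, set $\mathcal C_{ij}=-b_id_0y^0_{ij}$, where $y^0$ is the score matrix at the start of a round of the cycle. Changing each $\mathcal C_{ij}$ by less than $b_id_0/4$ changes no selection. No state recurs before the cycle is complete, so TACo neither reduces $d$ nor terminates earlier. ∎

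### Proof of Theorem 2

*General bound.* Consider a cycle in which $p$ choices are selected, and call them active. By (1), every agent selects every active choice, as also shown in [1, Lemma 3]. Let $a_i$ be the lowest score at which agent $i$ selects during the cycle.

A score falls only when its owner selects that choice, and it then falls by $n-1$. Hence $z_{ij}=y_{ij}-a_i+n-1$ is always nonnegative for active $j$.

The sum of agent $i$'s active scores is largest just before its turns, and it is the same at each of them. At the turn defining $a_i$, this sum is at most $pa_i$. Therefore $\sum_jz_{ij}\le p(n-1)$ at all times, where $j$ ranges over active choices. It follows that
$$\sum_j\lfloor z_{ij}/n\rfloor\le p-1 .$$
This leaves at most $\binom{2p-1}{p}\le4^p$ vectors of integer parts per agent. The residues $t_j\bmod n$ determine every $z_{ij}\bmod n$, as well as the playing agent. The cycle thus contains at most $n^p4^{np}\le 8^{nm}$ states.

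*Two choices.* If only one choice is active, the cycle has $n$ steps. Otherwise, extend it periodically in both directions. At agent $i$'s turn, put
$$h=(y_{i1}-y_{i2})/2=c_i+t_1-nN_{i1},$$
where $c_i$ is a constant. The agent selects choice $1$ exactly when $h\ge0$. By its next turn, $h$ has fallen by an amount in $[0,n-1]$ if it selected $1$, and has risen by an amount in $[0,n-1]$ otherwise. Both selections recur, so $-n<h<n$ always.

Let $\nu_k$ be the playing agent's count $N_{i1}$ after step $k$. The bounds on $h$ give
$$\nu_k=1+\Big\lfloor\frac{c_k+\nu_{k-1}+\dots+\nu_{k-n}}{n}\Big\rfloor,\tag{8}$$
with $c_k$ extended $n$-periodically.

Suppose the cycle lasts more than $n$ rounds. Then two distinct round starts in it, $\rho$ rounds apart, have totals $t_1$ differing by $nz$ for an integer $z$. The sequence $\nu_{k+\rho n}-z$ also solves (8). The difference $g_k=\nu_{k+\rho n}-z-\nu_k$ is periodic. By (8), whenever $g_k\ne0$, the sum of the preceding $n$ terms has the same strict sign.

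Negating $g$ if necessary, assume its mean is nonnegative, and let $S_k-S_{k-1}=g_k$ with $S_0=0$. Suppose $g_{k_1}<0$. The integer sequence $S$ is bounded above on $k\le k_1$. Among the indices $k\le k_1$ with $g_k<0$, choose one maximizing $S_{k-1}$. The sign property gives $S_{k-1-n}>S_{k-1}$. The first negative term after index $k-1-n$ therefore starts from a higher level, a contradiction. Hence $g\ge0$.

The $n$ terms of $g$ preceding the first of our two round starts sum to zero, so they all vanish. Between the two round starts, every agent therefore selects choice $1$ exactly $z$ times and choice $2$ exactly $\rho-z$ times. By (1), the two states coincide, a contradiction. The cycle has at most $n$ rounds. ∎
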